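# A Short Proof of Sufficiency and Invariance in Linear Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Montiel Olea and Velez (2022) showed that, in a linear Gaussian factor model, the conditional mean of the outcome is a *sufficient*, *maximally insensitive*, and *asymptotically invariant* representation that solves every *downstream task*. We give a shorter, self-contained proof. First, one covariance calculation expresses each of their representations as a linear function of "factor plus noise" and shows that all are sufficient. Second, one ratio of Gaussian densities gives all the mutual informations. Third, an averaging argument handles all tasks. We also reduce their extension to exponential family outcomes to two applications of dominated convergence.

## 1 Introduction

Representation learning looks for summaries of covariates that keep what matters for an outcome and discard the rest. Achille and Soatto (2018) make these aims precise through the notions of sufficiency and invariance.

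Montiel Olea and Velez (2022), henceforth MV, study these notions when an outcome $y=\alpha'z+u$ and covariates $x=\beta'z+v\in\mathbb R^k$ share Gaussian factors $z\in\mathbb R^d$. Their main theorem consists of their Propositions 1–3, and their Proposition 4 is an extension. We reprove all four, keeping their numbering and using none of their lemmas. The printed statements need three small corrections, which we justify by counterexamples.

Our proof starts from the identity

$$
(\mathbb I_d+\beta\Sigma_v^{-1}\beta')\,z=\beta\Sigma_v^{-1}x+(z-\beta\Sigma_v^{-1}v),
$$

where $\Sigma_v$ is the variance of $v$. The last term has covariance $\beta-\beta=0$ with $x$, so it is independent of $x$. We now compare the resulting argument with that of MV, the only earlier proof of the whole theorem that we know.

**Sufficiency.** MV characterize sufficient linear representations by a matrix equation involving the $k\times k$ covariance of $x$, which must then be checked for each of three representations. The identity gives all three at once, and that covariance matrix never appears. The posterior law that the identity encodes is classical, as is the sufficiency of linear scores for the factors (Bartholomew et al., 2011). Writing a Gaussian posterior as the solution of perturbed normal equations is the idea behind the sampler of Papandreou and Yuille (2010).

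**Asymptotic Invariance.** MV compute the divergence between two joint laws of the representation and $v$ by block determinants. They simplify it separately for each representation and then compare the three expressions. We observe that each representation is, up to an invertible map, an orthogonal projection of one vector $z+w$, where $w$ is a function of $v$. The textbook Gaussian channel calculation (Cover and Thomas, 2006, Chapter 9) then covers all three. The comparison reduces to $1+\lambda_1\le\prod_j(1+\lambda_j)$ for positive numbers $\lambda_j$.

**Maximal Insensitivity.** MV treat linear representations in two cases, using both of their lemmas and a basis completion. We use the known fact that any sufficient representation determines the conditional mean. This idea belongs to the theory of minimal sufficiency (Bahadur, 1954) and of dimension reduction (Cook and Li, 2002). Recent statements for conditional laws appear in Wang and Dai (2026, Theorem 1) and Armstrong (2026, Remark 4), who also notes that a Gaussian conditional mean is sufficient. These general results do not give the strict comparison or the limit in Proposition 1.

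**Downstream Tasks.** MV choose a best action for each value of $x$, leaving implicit that the choice can be made measurably. We instead take any algorithm and freeze the irrelevant part of its input. The argument is equally short and needs no measurable selection. It is an elementary case of the principle of irrelevant information of Blackwell (1964). See Sevetlidis (2026) for a general study of the representations needed for a fixed loss.

**Exponential Family Outcomes.** MV prove their extension through weak convergence, uniform integrability, and third-moment bounds for two sequences of laws. We show that one function of $z$, which does not depend on $k$, is continuous and grows at most exponentially.

**Outline.** Section 2 states the results on sufficiency and invariance, Section 3 treats tasks, and Section 4 treats the extension. Section 5 concludes. Appendix A contains all the proofs.

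## 2 Model and Main Results

We omit the observation index. Let $1\le d<k$, $\alpha\in\mathbb R^d$, and $\beta\in\mathbb R^{d\times k}$. The model is

$$
y=\alpha'z+u, \tag{1}
$$

$$
x=\beta'z+v, \tag{2}
$$

with independent $z\sim\mathcal N(0,\mathbb I_d)$, $u\sim\mathcal N(0,\sigma_u^2)$, and $v\sim\mathcal N(0,\Sigma_v)$. Both $\Sigma_v$ and $H\equiv\beta\Sigma_v^{-1}\beta'$ are positive definite. MV also take $\Sigma_v$ to be diagonal, which we do not need. Probabilities are computed at a given $\theta=(\alpha,\beta,\sigma_u^2,\Sigma_v)$.

### 2.1 Sufficiency and Invariance

The definitions follow MV and Achille and Soatto (2018).

**Definition 1 (Sufficiency).** A *representation* is a possibly stochastic function $T$ of $x$ with $T\perp y\mid x$. It is *sufficient* when $y\perp x\mid T$.

**Definition 2 (Invariance).** Let $I(T;n)\equiv\mathrm{KL}(\mathbb P_{(T,n)}\,\|\,\mathbb P_T\otimes\mathbb P_n)$ denote mutual information. A member of a class of representations is *maximally insensitive* to the nuisance $v$ when it minimizes $I(T;v)$ over that class. A representation is *asymptotically invariant* along parameters $\theta_k$ when $I(T;v)\to0$ as $k\to\infty$.

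We need one fact from information theory. Applying the same measurable map to two probability measures cannot increase their divergence (Kullback and Leibler, 1951). Hence, for measurable $\varphi$,

$$
I(\varphi(T);n)\le I(T;n). \tag{3}
$$

In particular, invertible linear maps of $T$ preserve mutual information.

### 2.2 Three Linear Representations

MV consider two conditional means and the weighted least squares estimator of the factors:

$$
m\equiv\mathbb E[y\mid x],\qquad \mathbb E[z\mid x],\qquad z^*\equiv H^{-1}\beta\Sigma_v^{-1}x.
$$

**Proposition 1.** Write $D\equiv\det(\mathbb I_d+H^{-1})$, and fix any orthogonal $d\times d$ matrix $Q$.

i) Each of $m$, $\mathbb E[z\mid x]$, and $Qz^*$ is a sufficient representation.

ii) If $\alpha\ne0$, then

$$
I(\mathbb E[z\mid x];v)=I(Qz^*;v)=\tfrac12\ln D\ \ge\ I(m;v)>0,
$$

and the weak inequality is an equality exactly when $d=1$.

iii) The three representations are all asymptotically invariant along $\theta_k$ if and only if $D_k\to1$.

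Appendix A.1 contains the proof. The statement differs from MV's in two hypotheses.

First, MV leave $\alpha\neq0$ implicit. Part ii) needs it, because $\alpha=0$ gives $m=0$ and $I(m;v)=0$.

Second, MV print the condition in Part iii) as $D_k\le1+o(k)$, but their proof uses $D_k\to1$, that is, $D_k\le 1+o(1)$. The printed condition is not enough. If $d=1$, $\alpha=1$, $\beta_k=(1,0,\dots,0)$, and $\Sigma_{v,k}=\mathbb I_k$, then $D_k=2$ and all three mutual informations equal $\frac12\ln2$. The corrected condition holds whenever $H_k/k$ has a nonsingular limit.

### 2.3 Maximal Insensitivity

**Proposition 2.** For every sufficient representation $T$ and every random variable $n$,

$$
I(m;n)\le I(T;n).
$$

In particular, $m$ is maximally insensitive to $v$ among all sufficient representations.

Appendix A.2 contains the proof. MV's statement is the case in which $n=v$ and $T$ is linear and nonstochastic.

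## 3 Downstream Tasks

A *task* at $\theta$ consists of a measurable action space $\mathcal A$ and a measurable loss $\mathcal L:\mathbb R\times\mathcal A\to\mathbb R$. An *algorithm* is a measurable map $a:\mathbb R^k\to\mathcal A$ whose risk $R(a)\equiv\mathbb E[\mathcal L(y,a(x))]$ is defined in $(-\infty,\infty]$. It is *optimal* when it minimizes $R$.

**Definition 3.** A representation *solves* a task when some optimal algorithm is a function of that representation. It does so *efficiently* when no representation of smaller dimension solves the task. Dimensions are positive integers.

**Proposition 3.** For every task and every algorithm $a$, some algorithm that is a function of $m$ has risk at most $R(a)$. Consequently, $m$ efficiently solves every task that has an optimal algorithm.

Appendix A.3 contains the proof. The existence of an optimal algorithm is the third correction, and MV's proof also presupposes a minimizer. Without an optimal algorithm, even $x$ does not solve the task. An example is $\mathcal L(y,a)=e^a$ with $\mathcal A=\mathbb R$.

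## 4 Extensions

### 4.1 Exponential Family Outcomes

Keep (2), but replace (1) by the requirements that $y\perp x\mid z$ and that $y$ given $z$ has density

$$
f(y\mid z)=h(y)\exp\{[\Omega(z)y-\Psi(\Omega(z))]/\tau\} \tag{4}
$$

with respect to a measure $\nu$. Here $\tau>0$, the function $\Psi:\mathbb R\to\mathbb R$ is continuous, and $f$ does not vary with $k$. Fix an action $a$. MV's assumptions, with nonnegative constants $c_1,\dots,c_5$, are the following.

**Assumption 1.** $\Omega:\mathbb R^d\to\mathbb R$ is Lipschitz.

**Assumption 2.** $0\le\mathcal L(y,a)\le c_1+c_2y^2$ for all $y$.

**Assumption 3.** $\mathbb P(|y|\ge t\mid z)\le t^{-4}K(z)$ for all $z$ and $t>0$, where $K(z)\equiv c_3+c_4e^{c_5|\Omega(z)|}$.

### 4.2 Expected Loss at the Estimated Factors

Define

$$
g(z)\equiv\int\mathcal L(y,a)f(y\mid z)\,\nu(dy).
$$

Thus $g(z^*)$ is the expected loss computed as if the factors equaled their estimate. As in MV, the value of $\mathbb E[\mathcal L(y,a)\mid x]$ at a specified $x$ is the integral of $g$ against the Gaussian law of $z$ given $x$.

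**Proposition 4.** Let Assumptions 1–3 hold. Take parameters $\theta_k$ and points $x_k\in\mathbb R^k$ such that

$$
H_k/k\to\Sigma_\beta,\qquad \beta_k\Sigma_{v,k}^{-1}x_k/k\to\mu_\beta,
$$

with $\Sigma_\beta$ nonsingular. If $z_k^*$ is the value of $z^*$ at $x_k$, then

$$
\mathbb E_{\theta_k}[\mathcal L(y,a)\mid x=x_k]-g(z_k^*)\to0.
$$

Appendix A.4 contains the proof.

## 5 Conclusion

The results of MV rest on two decompositions with independent terms. The factor is an invertible linear function of $z^*$ plus an error independent of $x$, which accounts for sufficiency and for the results on tasks. In turn, $z^*$ is the factor plus a function of $v$, which accounts for the mutual informations. Maximal insensitivity holds because every sufficient representation determines the conditional mean.

## References

Achille, A. and Soatto, S. (2018). Emergence of invariance and disentanglement in deep representations. *Journal of Machine Learning Research*, **19**(50) 1–34.

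Armstrong, J. (2026). Source-side sufficiency for the information bottleneck: Exact reduction and finite-block equivalence. *arXiv:2604.26744*.

Bahadur, R. R. (1954). Sufficiency and statistical decision functions. *Annals of Mathematical Statistics*, **25** 423–462.

Bartholomew, D. J., Knott, M. and Moustaki, I. (2011). *Latent Variable Models and Factor Analysis: A Unified Approach*. 3rd ed. Wiley.

Blackwell, D. (1964). Memoryless strategies in finite-stage dynamic programming. *Annals of Mathematical Statistics*, **35** 863–865.

Cook, R. D. and Li, B. (2002). Dimension reduction for conditional mean in regression. *Annals of Statistics*, **30** 455–474.

Cover, T. M. and Thomas, J. A. (2006). *Elements of Information Theory*. 2nd ed. Wiley.

Kullback, S. and Leibler, R. A. (1951). On information and sufficiency. *Annals of Mathematical Statistics*, **22** 79–86.

Montiel Olea, J. L. and Velez, A. (2022). Representation learning in linear factor models. Working paper, December 1.

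Papandreou, G. and Yuille, A. L. (2010). Gaussian sampling by local perturbations. In *Advances in Neural Information Processing Systems*, vol. 23.

Sevetlidis, V. (2026). Bayes-sufficient representations in supervised learning. *arXiv:2606.04045*.

Wang, Y. and Dai, L. (2026). From source reconstruction to predictive state preservation: An information-theoretic framework for AI-native communication. *arXiv:2609.01131*.

## A Proofs of Main Results

Throughout, $V\equiv(\mathbb I_d+H)^{-1}$. The two lemmas we use are proved in Appendix A.5.

### A.1 Proof of Proposition 1

**Part i).** By Lemma 1, $z=VHz^*+\varepsilon$ with $\varepsilon$ centered and independent of $x$. The centered variable $e\equiv\alpha'\varepsilon+u$ is jointly Gaussian with $x$ and uncorrelated with it, so it too is independent of $x$. Therefore

$$
\mathbb E[z\mid x]=VHz^*,\qquad m=\alpha'VHz^*,\qquad y=m+e. \tag{5}
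$$

Let $T$ be any of the three representations. Then $T$ is a function of $x$, and by (5), $m$ is a function of $T$. The law of $y$ given $(x,T)$ is the law of $e$ shifted by $m$. It depends on $T$ alone, so $y\perp x\mid T$.

**Part ii).** Lemma 2 with $U=\mathbb I_d$ gives $I(z^*;v)=\frac12\ln D$. Since $Q$ and $VH$ are invertible, $Qz^*$ and $\mathbb E[z\mid x]$ have this same mutual information with $v$.

If $\alpha\ne0$, then (5) shows that $m$ is a nonzero multiple of $q'z^*$ for some unit vector $q$. Lemma 2 with $U=q'$ gives $I(m;v)=\frac12\ln(1+q'H^{-1}q)$. Let $\lambda_1\ge\dots\ge\lambda_d>0$ be the eigenvalues of $H^{-1}$. Then

$$
1<1+q'H^{-1}q\le1+\lambda_1\le\prod_{j=1}^d(1+\lambda_j)=D.
$$

Both weak inequalities are equalities if $d=1$, and the last is strict if $d>1$.

**Part iii).** For every $\alpha$, including zero, two of the mutual informations equal $\frac12\ln D_k$ and the third lies in $[0,\frac12\ln D_k]$. ∎

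### A.2 Proof of Proposition 2

Using first $T\perp y\mid x$ and then $y\perp x\mid T$, we have almost surely

$$
m=\mathbb E[y\mid x]=\mathbb E[y\mid x,T]=\mathbb E[y\mid T].
$$

So $m$ is almost surely a measurable function of $T$, and (3) applies. ∎

### A.3 Proof of Proposition 3

Regress $x$ on $m$ to write $x=bm+r$, with $r$ uncorrelated with $m$ (take $b=0$ if $m=0$). Being linear in $x$, the residual $r$ is also uncorrelated with $e$. By (5) and joint normality, $r$ is independent of $(y,m)$.

For $\rho\in\mathbb R^k$, define $a_\rho(x)\equiv a(bm+\rho)$, a measurable function of $m$. By the Fubini–Tonelli theorem, $R(a_\rho)$ is defined in $(-\infty,\infty]$ for $\mathbb P_r$-almost every $\rho$, and

$$
R(a)=\int R(a_\rho)\,\mathbb P_r(d\rho).
$$

Hence $R(a_\rho)\le R(a)$ for some $\rho$. If $a$ is optimal, so is this $a_\rho$. Efficiency holds because $m$ is a scalar. ∎

### A.4 Proof of Proposition 4

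**Growth of $g$.** Assumption 3 gives

$$
\mathbb E[y^2\mid z]=\int_0^\infty\mathbb P(y^2\ge t\mid z)\,dt\le1+K(z)\int_1^\infty t^{-2}dt=1+K(z).
$$

By Assumptions 1 and 2, it follows that $0\le g(z)\le Ce^{C|z|}$ for some constant $C$.

**Continuity of $g$.** Let $z_-$ and $z_+$ minimize and maximize $\Omega$ on a closed ball $B$. For $z\in B$ we have $\Omega(z)y\le\max\{\Omega(z_-)y,\Omega(z_+)y\}$, and $\Psi\circ\Omega$ is bounded on $B$. So (4) gives a constant $C_B$ with

$$
f(y\mid z)\le C_B\,[f(y\mid z_-)+f(y\mid z_+)]\qquad\text{for all } y \text{ and all } z\in B.
$$

The right side times $\mathcal L(y,a)$ is integrable, because $g(z_\pm)<\infty$. Since $f$ is continuous in $z$, dominated convergence shows that $g$ is continuous.

**The limit.** The hypotheses give $z_k^*\to z_0\equiv\Sigma_\beta^{-1}\mu_\beta$ and $V_k\to0$. Hence $V_kH_k=\mathbb I_d-V_k\to\mathbb I_d$. With $W\sim\mathcal N(0,\mathbb I_d)$, Lemma 1 gives

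$$
\mathbb E_{\theta_k}[\mathcal L(y,a)\mid x=x_k]=\mathbb E\big[g\big(V_kH_kz_k^*+V_k^{1/2}W\big)\big].
$$

The argument of $g$ tends to $z_0$. The integrand is at most $C'e^{C'|W|}$ for some $C'$ independent of $k$, and this bound is integrable. By dominated convergence the expectation tends to $g(z_0)$. By continuity, so does $g(z_k^*)$. ∎

### A.5 Technical Lemmas

Both lemmas concern only the covariate equation (2).

**Lemma 1.** $z=VHz^*+\varepsilon$, where $\varepsilon\sim\mathcal N(0,V)$ is linear in $(z,v)$ and independent of $x$.

*Proof.* Put $\xi\equiv z-\beta\Sigma_v^{-1}v$. Then

$$
\mathbb E[\xi x']=\beta-\beta\Sigma_v^{-1}\Sigma_v=0,
$$

so the jointly Gaussian vectors $\xi$ and $x$ are independent. By (2), $Hz^*=Hz+\beta\Sigma_v^{-1}v$, and hence $Hz^*+\xi=(\mathbb I_d+H)z$. Take $\varepsilon\equiv V\xi$. Its variance is $V$, because $\xi$ has variance $\mathbb I_d+H$. ∎

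**Lemma 2.** If $U\in\mathbb R^{p\times d}$ satisfies $UU'=\mathbb I_p$, then

$$
I(Uz^*;v)=\tfrac12\ln\det(\mathbb I_p+UH^{-1}U').
$$

*Proof.* By (2), $z^*=z+w$ with $w\equiv H^{-1}\beta\Sigma_v^{-1}v\sim\mathcal N(0,H^{-1})$. So $T\equiv Uz^*$ has law $\mathcal N(Uw,\mathbb I_p)$ given $v$. Its marginal law is $\mathcal N(0,S)$, where $S\equiv\mathbb I_p+UH^{-1}U'$. Mutual information is the expected logarithm of the ratio of these two densities:

$$
I(T;v)=\tfrac12\ln\det S+\tfrac12\,\mathbb E[T'S^{-1}T]-\tfrac12\,\mathbb E\big[|Uz|^2\big].
$$

Both expectations equal $p$. ∎
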